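# Exact Training-Size Thresholds for Supervised Block Threshold Features with an Unknown Gaussian Sensing Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—The block threshold feature (BTF) detects occupied sub-channels by one matrix multiplication and one thresholding step. Lu, Xu, Wang and Tian proposed to learn its dictionary from labeled samples. This paper determines, in a random model, how many samples such a detector needs, and proves that no other learner or decoder needs asymptotically fewer. There are $k$ uniformly placed active blocks among $n$, each isotropic, of unit energy and of length $d=k^{o(1)}$. The unknown sensing matrix is Gaussian with $m$ rows, where $k\ll m\ll\min(k^2,n)$ with polynomial gaps and $n$ is polynomial in $k$. Let $\alpha_*>1$ solve $d(\alpha_*-1-\log\alpha_*)=2\log(n/k)$. Without noise, the threshold for occupancy labels is $\alpha_*nkd^2/m$ samples. Above it, BTF with a principal-component dictionary has detection probability tending to one. Below it, the detection probability of every scheme tends to zero, whatever its running time. If the labels also reveal the coefficients, the threshold is $(\alpha_*-1)nkd^2/m$, and BTF again attains it. Both results extend to Gaussian noise at signal-to-noise ratio at least $k^{-o(1)}$.**

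***Index Terms*—All-or-nothing transition, block sparsity, sample complexity, supervised dictionary learning, threshold feature.**

## I. INTRODUCTION

In compressive spectrum sensing, a receiver must find the $k$ occupied sub-channels among $n$ from a short measurement vector $y$. One of the cheapest detectors is the block threshold feature (BTF),

$$\hat S=\{\text{the }k\text{ indices }i\text{ with the largest }\|W[i]^Ty\|_2\},\tag{1}$$

where $W[1],\dots,W[n]$ are the blocks of a dictionary. Lu, Xu, Wang and Tian [1] learn $W$ by supervised dictionary learning (SDL). In their synthetic experiments a Gaussian matrix generates the measurements, and the learner sees only those measurements and a label matrix. They close by asking for learning formulations that give more discriminative dictionaries.

This raises two questions. How many labeled samples does the best learner need? Would an iterative or exhaustive decoder need fewer than the one-step rule (1)? We answer both for the random model of Section II, in which the number of measurements is polynomially larger than $k$ and polynomially smaller than $\min(k^2,n)$.

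### A. Related Work

The guarantees in [1] and its unsupervised predecessor [2] are conditions on a given dictionary. They do not involve the size of the training set. The average-case analyses of thresholding in [3], [4] likewise assume a known sensing matrix, as does the sample–measurement tradeoff of [5] for signals with a common support.

Work on the sample complexity of dictionary learning has mostly concerned the dictionary itself. Examples are the statistical-physics predictions for identification in [6] and the minimax estimation bounds in [7]. Generalization bounds for the learning objective appear in [8]. The thresholds found here lie where the sensing matrix cannot be estimated at all (Remark 2), so lower bounds for estimating it do not apply to detection. Sharp thresholds are also known for linear associative memories [9], which retrieve stored pairs rather than decode a new superposition.

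Our learning rules are not new in kind. Averaging, or extracting principal components from, the samples that share an atom is a step in [10], [11]. The spectral transition we use is due to Baik, Ben Arous and Péché [12], and our resolvent calculation follows [13]. The function $F$ in Section IV is the Gaussian-prior free energy of the spiked Wigner model [14], whose growing-rank versions are studied in [15], [16]. All-or-nothing transitions, and their proof through divergence from a null model, come from [17], [18].

The new difficulty is that the labels create $n$ overlapping spiked problems inside a single Wishart matrix. We must also bound what they jointly reveal about one further sample. To our knowledge, the resulting thresholds have not appeared in the literature.

### B. Our Contributions

Under the assumptions of Section II-A, we prove the following.

1) *An exact threshold for occupancy labels:* One formula covers every block length $1\le d\le k^{o(1)}$. BTF succeeds above the threshold. Below it, no scheme detects a fixed positive fraction of the active blocks.

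2) *The exact cost of unlabeled coefficients:* We also find the threshold when the training coefficients are revealed. The two thresholds agree to first order for $d\ll\log(n/k)$, and their ratio diverges for $d\gg\log(n/k)$.

3) *Optimality of one-step detection:* For both kinds of label, no change of learner or decoder improves the leading constant.

### C. Organization and Notations

Section II states the model and the main theorems. Section III analyzes the learned dictionary, Section IV presents the converse, and Section V concludes. The proofs are in the appendices.

Logarithms are natural. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The principal submatrix of $A$ on an index set $T$ is $A|_T$.

All limits are taken as $k\to\infty$. We write $A\lesssim B$ for $A\le k^{o(1)}B$. The symbol $\zeta$ denotes a scalar, vector or matrix of norm $O(k^{-c})$ for some fixed $c>0$. It may change at each occurrence, so that $k^{o(1)}\zeta=\zeta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $k^{-\omega(1)}$. All such bounds are uniform in the indices, so we intersect polynomially many of these events without comment.

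## II. MODELS AND RECOVERY THRESHOLDS

### A. Signal and System Models

The sensing matrix $D\in\mathbb R^{m\times nd}$ has independent $\mathcal N(0,1)$ entries and is unknown to the receiver. A signal $x$ has $n$ blocks $x[i]\in\mathbb R^d$. Its support $S$ is a uniform $k$-subset of $[n]=\{1,\dots,n\}$. Its active blocks are independent and uniform on the unit sphere, which for $d=1$ means random signs. Independent signals $x_0,\dots,x_N$ are measured as

$$y_s=\kappa^{-1/2}(Dx_s+\sigma w_s),\qquad \kappa=k+\sigma^2,\tag{2}$$

with independent noise vectors $w_s\sim\mathcal N(0,I_m)$.

In the offline stage, the receiver obtains $y_1,\dots,y_N$ together with either the *occupancy labels* $S_1,\dots,S_N$ or the *coefficient labels* $x_1,\dots,x_N$. In the online stage, it obtains $y_0$.

*Definition 1:* A *scheme* is any map, possibly randomized, from the labeled training set and $y_0$ to a $k$-subset $\hat S\subset[n]$. Its detection probability is $P_d=\mathbb E|\hat S\cap S_0|/k$, where the expectation includes $D$.

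Throughout, we assume for some fixed $\eta\in(0,1)$ that

$$k^{1+\eta}\le m\le\min(k^{2-\eta},n^{1-\eta}),\quad n\le k^{1/\eta},\quad d=k^{o(1)},\quad \sigma^2\le k^{1+o(1)}.\tag{3}$$

The noiseless case $\sigma=0$ is included.

*Definition 2:* Let

$$\ell=\log\frac nk,\qquad h(u)=u-1-\log u,\qquad N_0=\frac{n\kappa^2d^2}{km},$$

and let $\alpha_*>1$ be the solution of $d\,h(\alpha_*)=2\ell$.

By (3), $\ell=\Theta(\log k)$ and $\log d=o(\ell)$. Both $\alpha_*$ and $\alpha_*-1$ are $k^{o(1)}$.

### B. The Recovery Thresholds

*Theorem 1 (Occupancy labels):* Assume (3) and fix $\varepsilon\in(0,1)$.

(a) If $N\ge(1+\varepsilon)\alpha_*N_0$, then BTF with the dictionary of Algorithm 1, trained on $\lceil(1+\varepsilon)\alpha_*N_0\rceil$ samples, has $P_d\to1$.

(b) If $N\le(1-\varepsilon)\alpha_*N_0$, then every scheme has $P_d\to0$.

*Theorem 2 (Coefficient labels):* Assume (3). With coefficient labels, both parts of Theorem 1 hold with $\alpha_*$ replaced by $\alpha_*-1$.

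*Proof of Theorems 1 and 2:* See Appendix B for part (a) and Appendix E for part (b). ∎

*Corollary 1:* Assume (3) and $\sigma=0$. To first order, the thresholds are as follows.

| Block length | Occupancy labels | Coefficient labels |
|---|---|---|
| $d/\ell\to0$ | $2nkd\,\ell/m$ | $2nkd\,\ell/m$ |
| $d/\ell\to\infty$ | $nkd^2/m$ | $2nkd^{3/2}\sqrt\ell/m$ |

*Proof:* In the first case $\alpha_*\sim2\ell/d$. In the second, $\alpha_*-1\sim2\sqrt{\ell/d}$. ∎

*Remark 1:* The two threshold formulas differ by exactly $N_0$. This is the sample size at which principal components begin to correlate with the unlabeled coefficients. For long blocks it is the dominant cost.

*Remark 2:* Both thresholds equal $nk^{1+o(1)}/m=o(n)$. Even noiseless data with coefficient labels reveal each row of $D$ only on a subspace of dimension at most $N$. Hence

$$\mathbb E\|\mathbb E[D\mid\text{training set}]\|_F^2\le mN=o(\mathbb E\|D\|_F^2).$$

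BTF therefore succeeds while almost all of the sensing matrix is still unknown.

*Remark 3:* The lower bounds apply to the learner of [1] when it is run on model (2). We do not claim that this learner attains them. The experiments in [1] use small dimensions and different amplitude distributions, which our theorems do not cover.

## III. SUPERVISED DICTIONARY LEARNING FOR BLOCK THRESHOLD FEATURE

### A. The Learning Algorithm

Let $T_i=\{s\in[N]:i\in S_s\}$. Let $Y_i$ and $X_i$ have columns $y_s$ and $x_s[i]$, respectively, for $s\in T_i$. Put $U_i=X_i^T(X_iX_i^T)^{-1/2}$.

**Algorithm 1.** For each block $i$:

1. With occupancy labels, let the columns of $V_i$ be the top $d$ right singular vectors of $Y_i$. With coefficient labels, let $V_i=U_i$.
2. Return $W[i]=Y_iV_i(V_i^TY_i^TY_iV_i)^{-1/2}$. If this is undefined, return any matrix with $d$ orthonormal columns.

Training takes polynomial time. Online detection by (1) costs $O(mnd)$, as in [1].

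### B. Analysis of the Scores

Write

$$\alpha=\frac N{N_0},\qquad M=\frac{Nk}n=\frac{\alpha\kappa^2d^2}m.\tag{4}$$

Set $\rho=\max(\alpha-1,0)$ for occupancy labels and $\rho=\alpha$ for coefficient labels. Define

$$a=\frac d2\,h(1+\rho).\tag{5}$$

Both thresholds are the point at which $a=\ell$.

*Proposition 1:* Assume (3) and $\alpha=k^{o(1)}$. For occupancy labels, assume also that $\liminf\alpha>1$. Then, w.o.p.,

$$W[i]^Ty_0=\mu_i+g_i+\zeta,\qquad \mu_i=\sqrt{\alpha d}\,V_i^TU_ix_0[i],\tag{6}$$

where $g_i\sim\mathcal N(0,I_d)$ is independent of $Y_i$ and of all the signals. Moreover, w.o.p., $\|\mu_i\|^2=\rho d+\zeta$ for $i\in S_0$.

*Corollary 2:* Suppose in addition that $a\to\infty$, and fix $\gamma\in(0,1)$. The list

$$A=\{i:\|W[i]^Ty_0\|^2>(1+(1-\gamma)\rho)d\}$$

satisfies

$$\mathbb E|A\cap S_0|=k-o(k),\qquad \mathbb E|A\setminus S_0|\le2ne^{-(1-\gamma)^2a}+o(1).\tag{7}$$

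*Proof of Proposition 1 and Corollary 2:* See Appendix B. ∎

## IV. LIMITS FOR ARBITRARY LEARNERS AND DECODERS

Corollary 2 says that the learned dictionary extracts about $a$ nats of information per active block. We now show that no more is available.

Let $X$ and $Y$ have the signals and their measurements as columns. Given $X$, the rows of $Y$ are independent $\mathcal N(0,\Sigma)$ vectors, where

$$\Sigma=I+\Delta,\qquad \Delta=\sum_{i=1}^n\Delta_i,\qquad \Delta_i=\kappa^{-1}(X_i^TX_i-I).\tag{8}$$

Matrices indexed by $T_i$ are padded with zeros in such sums.

Fix $0<\gamma<\varepsilon/4$. Since a scheme may ignore samples, take the largest $N$ allowed in part (b) of the relevant theorem. Then $\rho\le(1-\varepsilon)(\alpha_*-1)$, so convexity of $h$ gives

$$a\le(1-\varepsilon)\ell.\tag{9}$$

Put $N'=\lceil(1+\gamma)N\rceil$ for occupancy labels and $N'=N+1$ for coefficient labels, and let $\alpha'=N'/N_0$. Draw $N'$ samples. The first $N$ form the training set, and sample $N+1$ serves as $(x_0,y_0)$.

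Let $\mathcal E$ be the event that the $N'\times N'$ matrix $\Delta$ satisfies

$$\|\Delta\|\le k^{-c_0},\qquad\left|\frac{m\|\Delta\|_F^2}{N'kd\alpha'}-1\right|\le k^{-c_0}.\tag{10}$$

For small fixed $c_0>0$, this event holds w.o.p. by Lemma 1 in Appendix A. Let $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$, with expectation $\mathbb E'$. Under $\mathbb P'$ the samples remain exchangeable, and the law of $Y$ given $X$ is unchanged.

Let $Q$ be the law of a uniform $k$-subset together with an independent $\mathcal N(0,I_m)$ vector. Let $K(j)$ be the Kullback–Leibler (KL) divergence of the $\mathbb P'$-law of $(S_s,y_s)_{s\le j}$ from $Q^{\otimes j}$. Define

$$F(u)=\tfrac14\left(u-u^{-1}-2\log u\right)\ \text{ for }u\ge1,\qquad F(u)=0\ \text{ for }u\le1.$$

*Proposition 2:* In this setting, with occupancy labels,

$$K(N)\ge Nk\,[dF(\alpha)-o(\ell)],\qquad K(N')\le N'k\,[dF(\alpha')+o(\ell)].$$

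*Proof:* See Appendix C. ∎

*Proposition 3:* In this setting, let $\mathcal T$ be the labeled training set, with either kind of label. Then

$$J:=\mathbb E'\,\mathrm{KL}\big(\mathbb P'(S_0,y_0\mid\mathcal T)\,\|\,Q\big)\le k\,[a+C_\varepsilon\gamma\ell+o(\ell)],$$

where $C_\varepsilon$ depends only on $\varepsilon$.

*Proof:* See Appendix D. ∎

*Remark 4:* An information bound alone would only keep $P_d$ away from one. The stronger conclusion comes from combining it with Corollary 2. The list $A$ already accounts for essentially all of $J$, so locating a positive fraction of the blocks would take more information than exists.

## V. CONCLUSION

Under the model (2)–(3), we have found the exact first-order training size for block support detection with either kind of label. A non-iterative detector attains it, and every scheme fails below it. In this regime, further work on the learning objective of [1] cannot lower the threshold reached by Algorithm 1. The range $m\ge k^2$, structured sampling hardware and unequal block energies are not treated here.

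## APPENDIX A
## STRUCTURE OF THE TRAINING SET

We use the Chernoff and Hoeffding inequalities, which also hold for sampling without replacement [19], and the following standard facts.

- **(F1)** [20] Let $A_j$ be independent centered symmetric $p\times p$ matrices with $\|A_j\|\le b$ and $\|\sum_j\mathbb EA_j^2\|\le v$. Then $\mathbb P(\|\sum_jA_j\|\ge t)\le2p\exp(-t^2/(2v+2bt/3))$.
- **(F2)** [21] Let $Z$ be an $m\times p$ standard Gaussian matrix with $p\le m$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt p+t$ of $\sqrt m$.
- **(F3)** [22] For such $Z$, an orthogonal conjugation fixing the first coordinate vector takes $Z^TZ$ to $B^TB$. Here $B$ is upper bidiagonal with independent entries $B_{jj}\sim\chi_{m-j+1}$ and $B_{j,j+1}\sim\chi_{p-j}$.
- **(F4)** [23] For a standard Gaussian vector $g$, we have $|g^TAg-\operatorname{tr}A|\le C(\sqrt t\|A\|_F+t\|A\|)$ with probability at least $1-2e^{-t}$.
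- **(F5)** (Donsker–Varadhan) For probability laws $P,R$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|R)+\log\mathbb E_Re^f$.

In this appendix $\alpha=k^{o(1)}$, so $M=k^{2+o(1)}/m$. By (3), each of $1/M$, $M/k$, $M/m$, $m/k^2$ and $m/n$ is $\zeta$.

*Lemma 1:* The following hold w.o.p. for all $i$.

(a) $|T_i|=M(1+\zeta)$ and $X_iX_i^T=\frac Md(I+\zeta)$.

(b) $\Delta|_{T_i}=\Delta_i+\frac M\kappa\zeta$ and $\Delta_i=\frac M{\kappa d}(U_iU_i^T+\zeta)$.

(c) $\|\Delta\|=\zeta$ and $m\|\Delta\|_F^2=Nkd\alpha(1+\zeta)$.

(d) $\big\|\sum_{j\in S_0\setminus\{i\}}(X_j^TX_j)|_{T_i}\big\|\lesssim1+k^2/n$.

*Proof:* Chernoff bounds give $|T_i|=M(1+\zeta)$. They also give, for $i\ne j$ and $s\in T_i$,

$$|T_i\cap T_j|\lesssim1+\frac{Mk}n,\qquad|S_0\cap S_s|\lesssim1+\frac{k^2}n,\qquad\sum_{t\in T_i\setminus\{s\}}(|S_s\cap S_t|-1)\lesssim1+\frac{Mk^2}n.$$

For the last bound, condition on $T_i$ and $S_s$. The sets $S_t\setminus\{i\}$ in the sum are then independent and uniform.

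Now fix supports that satisfy these bounds. By Hoeffding's inequality, each entry of $X_iX_i^T$ deviates from its mean by $\lesssim\sqrt M$. This proves (a) and the second identity in (b).

For a set $T$ of samples, the matrices $\kappa\Delta_j|_T$ are independent and centered, with norms at most $|T\cap T_j|$. The expected square of the $j$th is diagonal, with entry $(|T\cap T_j|-1)/d$ on $T\cap T_j$. So for a set $\mathcal J$ of blocks, (F1) gives w.o.p.

$$\Big\|\sum_{j\in\mathcal J}\kappa\Delta_j|_T\Big\|\lesssim b+\sqrt v,\qquad b=\max_{j\in\mathcal J}|T\cap T_j|,\quad v=\max_{s\in T}\sum_{j\in\mathcal J\cap S_s}(|T\cap T_j|-1).$$

We apply this three times.

- For $T=T_i$ and $\mathcal J=[n]\setminus\{i\}$, the bound is $\lesssim1+Mk/n+\sqrt{Mk^2/n}=M\zeta$, because $k^2/(Mn)\lesssim m/n$. This completes (b).
- For $T=[N]$ and $\mathcal J=[n]$, it is $\lesssim M+\sqrt{kM}=\kappa\zeta$. Hence $\|\Delta\|=\zeta$.
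- For $T=T_i$ and $\mathcal J=S_0\setminus\{i\}$, it is $\lesssim1+k^2/n$, because $M\le k$. The omitted diagonal entries are at most $|S_0\cap S_s|$, which proves (d).

Finally, $\|\Delta\|_F^2=\sum_i\langle\Delta_i,\Delta|_{T_i}\rangle$ and $\|\Delta_i\|_*\le2|T_i|/\kappa$. By (b), each summand equals $M^2(1+\zeta)/(d\kappa^2)$. Equation (4) now gives (c). ∎

*Lemma 2:* Let $\theta=\sqrt\alpha$ and $H_i=(Y_i^TY_i-mI)/\sqrt{mM}$. Fix $c>0$. The following hold w.o.p.

(a) $H_i\succeq-3I$ and $Y_i^TY_i=m(I+\zeta)$.

(b) If $\alpha\ge1+c$, the projector $\Pi_i$ onto the top $d$ eigenvectors of $H_i$ satisfies $U_i^T\Pi_iU_i=(1-1/\alpha)I+\zeta$.

(c) Let $u=k^{o(1)}$ be deterministic with $\max(u,\theta u)\le1-c$, and put $z=u+1/u$. Then $zI-H_i\succ0$ and

$$\log\det(zI-H_i)=|T_i|\,(u^2/2-\log u+\zeta).$$

*Proof:* Fix $X$ as in Lemma 1 and drop the index $i$ from $H$, $T$ and $U$. Write $Y_i=Z(\Sigma|_T)^{1/2}$ with $Z$ standard Gaussian, and put $G=(Z^TZ-mI)/\sqrt{mM}$. By (F2), $\|G\|\le2+\zeta$. Lemma 1(b) and (4) then give

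$$H=G+\theta UU^T+\zeta,\tag{11}$$

which proves (a).

Let $L=\lceil\log^2k\rceil$. After the conjugation in (F3), $G$ is tridiagonal. W.o.p., its leading corner of size $L+1$ is within $\zeta$ of the adjacency matrix of a path. Closed walks from the end of a path are counted by the moments $s_p$ of the semicircle law on $[-2,2]$. By orthogonal invariance, each deterministic unit vector $v$ therefore satisfies, w.o.p.,

$$|v^TG^pv-s_p|\le\zeta\,p\,(2+\zeta)^p\qquad(p\le L).$$

Apply this to the coordinate vectors, to the columns of $U$, and to the normalized sums and differences of those columns. Now sum the power series of the resolvent and of the logarithm. If $|z|-2$ is at least a positive constant, the terms with $p>L$ contribute $k^{-\omega(1)}$ to each quadratic form. Writing $z=u+1/u$ with $|u|<1$, we obtain uniformly

$$R(z):=U^T(zI-G)^{-1}U=uI+\zeta,\tag{12}$$

and, for real $z>2$,

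$$\log\det(zI-G)=|T|\,(u^2/2-\log u+\zeta).$$

In case (c), we have $1-\theta\|R(z)\|\ge c/2$. Hence $zI-G-\theta UU^T\succeq\frac c2(zI-G)$, whose eigenvalues are bounded away from zero. The rank-$d$ term changes the log determinant by $O(d)$, and the error in (11) changes it by $|T|\zeta$. This proves (c).

For (b), take a circle of small fixed radius around $\theta+1/\theta$. The identity

$$z-\theta-1/\theta=\frac{(\theta-u)(1-\theta u)}{\theta u}$$

shows that $|1-\theta u|\ge k^{-o(1)}$ on this circle. The Woodbury formula, (11) and (12) then give $\|(zI-H)^{-1}\|\lesssim1$ and

$$U^T(zI-H)^{-1}U=\frac u{1-\theta u}I+\zeta.$$

The scalar function has residue $1-\theta^{-2}$ at the center. So the spectral projector $\Pi$ of $H$ for the interior of the circle satisfies $U^T\Pi U=(1-1/\alpha)I+\zeta$, and its rank is at least $d$. By (11), at most $d$ eigenvalues of $H$ exceed $2+\zeta$. Thus $\Pi=\Pi_i$. ∎

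## APPENDIX B
## PROOF OF ACHIEVABILITY

*Proof of Proposition 1:* Put $\Sigma_i=\Sigma|_{T_i}$ and $\delta=(\langle x_s,x_0\rangle/\kappa)_{s\in T_i}$. Given all the signals, Gaussian regression yields

$$y_0=Y_i\Sigma_i^{-1}\delta+\tau g,\qquad\tau^2=1-\delta^T\Sigma_i^{-1}\delta,\tag{13}$$

where $g\sim\mathcal N(0,I_m)$ is independent of $Y_i$ and the signals. Lemma 1(c), applied to all $N+1$ samples, gives $\tau=1+\zeta$ w.o.p. The columns of $W[i]$ are orthonormal and depend only on $(Y_i,X)$. So $g_i=W[i]^Tg$ has the required law and independence.

By Lemmas 1(c) and 2(a),

$$B:=W[i]^TY_i\Sigma_i^{-1}=\sqrt m\,(V_i^T+\zeta).$$

Block $i$ contributes $\kappa^{-1}X_i^Tx_0[i]$ to $\delta$. By Lemma 1(a) and (4), its contribution to $B\delta$ is $\mu_i+\zeta$.

The other blocks contribute $\sum_{j\in S_0\setminus\{i\}}A_jx_0[j]$, where the $d\times d$ matrices $A_j$ depend only on $(Y_i,X)$. By Lemma 1(d),

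$$\sum_j\|A_j\|_F^2=\kappa^{-2}\operatorname{tr}\Big(B\sum_j(X_j^TX_j)|_{T_i}\,B^T\Big)\lesssim\frac m{k^2}\Big(1+\frac{k^2}n\Big)=\zeta.$$

Given $S_0$ and $(Y_i,X)$, the vectors $x_0[j]$ are independent and centered. Hoeffding's inequality in each coordinate shows that their contribution is $\zeta$ w.o.p. This proves (6).

The value of $\|\mu_i\|^2$ follows from Lemma 2(b) for occupancy labels, and from $V_i=U_i$ for coefficient labels. ∎

*Proof of Corollary 2:* For an active block, $\|\mu_i+g_i\|^2$ has conditional mean $(1+\rho)d+\zeta$ and conditional variance $O((1+\rho)d)$. Since $h(1+\rho)\le\rho^2/(1+\rho)$, the assumption $a\to\infty$ gives $\rho^2d/(1+\rho)\to\infty$. Chebyshev's inequality proves the first claim.

For an inactive block, the squared norm in (6) is w.o.p. within $1$ of a $\chi_d^2$ variable. By the Chernoff bound, that block belongs to $A$ with probability at most

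$$2\exp\!\big(-\tfrac d2h(1+(1-\gamma)\rho)\big)+k^{-\omega(1)}.$$

The function $h(1+x)/x^2$ decreases for $x>0$, so $\frac d2h(1+(1-\gamma)\rho)\ge(1-\gamma)^2a$. ∎

*Proof of part (a) of Theorems 1 and 2:* In both cases $\rho\ge(1+\varepsilon)(\alpha_*-1)$, so $a\ge(1+\varepsilon)\ell$ by convexity. Choose $\gamma$ with $(1-\gamma)^2(1+\varepsilon)>1$. Then (7) gives $\mathbb E|A\setminus S_0|=o(k)$.

The output of (1) either contains $A$ or is contained in $A$. In both cases,

$$|S_0\setminus\hat S|\le|S_0\setminus A|+|A\setminus S_0|.$$

The right side has expectation $o(k)$. ∎

## APPENDIX C
## PROOF OF PROPOSITION 2

We distinguish two cases.

- **Case L:** $\alpha_*\le1+\varepsilon/4$. Then $\alpha\le\alpha'\le1-\varepsilon/4$ for large $k$.
- **Case S:** $\alpha_*>1+\varepsilon/4$. Then $d\le d\alpha_*\le C_\varepsilon\ell$ by Definition 2, and $\alpha\le\alpha'\le\alpha_*$.

Events that hold w.o.p. under $\mathbb P$ also do so under $\mathbb P'$. The quantities averaged here and in Appendix D are bounded by $k^{O(1)}(1+\|Y\|_F^2)$, from above in the case of the log density. Exceptional events therefore contribute $k^{-\omega(1)}$ to the estimates.

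### 1) The lower bound

The bound is trivial if $\alpha\le1$, so assume Case S. Work with the first $N$ samples.

Let $\hat\Delta^{t}$ and $\hat\Delta_i^{t}$ be the $\mathbb P'$-conditional means of $\Delta$ and $\Delta_i$, given the supports and the first $t$ rows of $Y$. The next row has conditional second moment $I+\hat\Delta^t$, and $\|\hat\Delta^t\|\le k^{-c_0}$ by (10). A Gaussian maximizes entropy for a given second moment, so the chain rule gives

$$K(N)\ge\frac12\sum_{t=0}^{m-1}\mathbb E'\big[\operatorname{tr}\hat\Delta^t-\log\det(I+\hat\Delta^t)\big]\ge\frac{1-\zeta}4\sum_{t=0}^{m-1}\mathbb E'\|\hat\Delta^t\|_F^2.\tag{14}$$

The matrix $\hat\Delta_i^t$ is supported on $T_i\times T_i$ and has nuclear norm at most $2|T_i|/\kappa$. By the tower property and Lemma 1(b),

$$\mathbb E'\|\hat\Delta^t\|_F^2=\sum_i\mathbb E'\langle\hat\Delta_i^t,\Delta|_{T_i}\rangle=\sum_i\mathbb E'\|\hat\Delta_i^t\|_F^2+\frac{nM^2}{\kappa^2}\zeta.\tag{15}$$

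Fix $c>0$ and suppose that $\alpha_t:=\alpha t/m\ge1+c$. Then $t=mk^{-o(1)}$. So Lemma 2 applies to the first $t$ rows, with $\eta/2$ in place of $\eta$, with $\alpha_t$ in place of $\alpha$, and with the same $M$.

Let $\Pi_i^t$ be the resulting projector, which is a function of the conditioning data. Cauchy–Schwarz and Lemmas 1(b) and 2(b) give

$$\big(d\,\mathbb E'\|\hat\Delta_i^t\|_F^2\big)^{1/2}\ge\mathbb E'\langle\hat\Delta_i^t,\Pi_i^t\rangle=\mathbb E'\langle\Delta_i,\Pi_i^t\rangle=\frac M\kappa\Big(1-\frac1{\alpha_t}+\zeta\Big).$$

Insert this into (15) and (14), and use $nM^2/(d\kappa^2)=Nkd\alpha/m$. The sum over $t$ is a Riemann sum, so

$$K(N)\ge\frac{Nkd}4\Big(\int_1^\alpha(1-1/u)^2\,du-O(c)-\zeta\Big).$$

The integral equals $4F(\alpha)$. Since $d=O(\ell)$ and $c$ is arbitrary, the lower bound follows.

### 2) An estimate on the sphere

*Lemma 3:* Let $\xi$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. There is an absolute constant $C$ such that, for all $w\in\mathbb R^d$ and $\lambda\ge1$,

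$$\log\mathbb Ee^{\langle w,\xi\rangle}\le\frac{\|w\|^2}{2\lambda}+\frac d2h(\lambda)+\log(C\lambda d).$$

*Proof:* By symmetry, $\mathbb Ee^{r\langle w,\xi\rangle}$ is nondecreasing in $r\ge0$. For $g\sim\mathcal N(0,I_d/\lambda)$, it follows that

$$e^{\|w\|^2/(2\lambda)}=\mathbb Ee^{\langle w,g\rangle}\ge\mathbb P(\chi_d^2\ge\lambda d)\,\mathbb Ee^{\langle w,\xi\rangle}.$$

By Stirling's formula, the $\chi_d^2$ density is at least $(C\lambda d)^{-1}e^{-dh(\lambda)/2}$ on $[\lambda d,\lambda d+1]$. ∎

### 3) The upper bound

Now work with all $N'$ samples, and put $\theta=\sqrt{\alpha'}$. Let $\tilde X$ be an independent draw from the prior given the supports, with associated matrices $\tilde\Delta$ and $\tilde\Sigma$. The density of the data relative to $Q^{\otimes N'}$ is

$$\mathbb P(\mathcal E)^{-1}\,\mathbb E_{\tilde X}\big[\mathbf 1_{\mathcal E}(\tilde X)\,e^{\mathcal L(\tilde X)}\big],\tag{16}$$

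where $\mathcal L$ is the Gaussian log likelihood ratio. With $\Gamma=Y^TY-mI$ and $\tilde B=\tilde\Delta^2\tilde\Sigma^{-1}$,

$$\mathcal L(\tilde X)=\tfrac12\langle\tilde\Delta,\Gamma\rangle-\tfrac12\langle\tilde B,\Gamma\rangle-\tfrac m2\big[\operatorname{tr}(\tilde\Sigma^{-1}-I)+\log\det\tilde\Sigma\big].\tag{17}$$

On $\mathcal E$, a Taylor expansion shows that the last term equals $-N'k(d\alpha'/4+\zeta)$.

*The middle term is uniformly small.* For $\tilde X$ in $\mathcal E$, (10) gives

$$\|\tilde B\|=\zeta,\qquad\|\tilde B\|_*\lesssim N'k/m,\qquad\|\tilde B\|_F^2=\zeta N'k/m.$$

Write $\langle\tilde B,\Gamma\rangle=m\langle\tilde B,\Delta\rangle+\langle\tilde B,Y^TY-m\Sigma\rangle$. The first part is $\zeta N'k$. Given $X$, apply (F4) to the second part with $t=N'kd\log^2k$. For each fixed $\tilde X$, with probability at least $1-2e^{-t}$, its absolute value is at most

$$C\big(\sqrt{mt}\,\|\tilde B\|_F+t\|\tilde B\|\big)=\zeta N'k.$$

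Given the supports, the admissible $\tilde X$ lie in a ball of radius $\sqrt{N'k}$ in dimension $N'kd$. For every fixed $C'$, they therefore have a $k^{-C'}$-net of admissible points of size $\exp(O(N'kd\log k))$. The map $\tilde X\mapsto\tilde B$ is $k^{O(1)}$-Lipschitz on the admissible set, and $\|Y\|_F\le k^{O(1)}$ w.o.p. A union bound over the net shows that, w.o.p., $\langle\tilde B,\Gamma\rangle=\zeta N'k$ for all admissible $\tilde X$ at once.

*The first term separates over blocks.* Put $\Xi_i=\sqrt d\,\tilde X_i$. Then

$$\tfrac12\langle\tilde\Delta,\Gamma\rangle=\sum_i\frac\theta2\operatorname{tr}(\Xi_iH_i\Xi_i^T)-\frac k{2\kappa}\operatorname{tr}\Gamma.$$

By (F4), $|\operatorname{tr}\Gamma|\lesssim\sqrt{mN'}=\zeta N'k$ w.o.p.

Substitute these estimates into (16), and then drop the indicator. The $\Xi_i$ are independent, so w.o.p. the logarithm of (16) is at most

$$\sum_i\log Z_i-N'k\,(d\alpha'/4-\zeta),\qquad Z_i=\mathbb E_\Xi\exp\Big(\frac\theta2\operatorname{tr}(\Xi H_i\Xi^T)\Big).\tag{18}$$

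*Bounding $Z_i$.* Take $u$ and $z$ as in Lemma 2(c). Put

$$A_i=\theta H_i+(3\theta+1)I\succeq0,\qquad\lambda=\theta z+3\theta+1.$$

Then $\lambda I-A_i=\theta(zI-H_i)\succ0$. If the $d$ rows of a matrix $w$ are independent $\mathcal N(0,A_i)$ vectors, then

$$e^{\frac12\operatorname{tr}(\Xi A_i\Xi^T)}=\mathbb E_we^{\langle w,\Xi\rangle},\qquad\mathbb E_we^{\|w\|_F^2/(2\lambda)}=\det(I-A_i/\lambda)^{-d/2}.$$

Apply Lemma 3 to each of the independent columns of $\Xi$, and use $\|\Xi\|_F^2=d|T_i|$. This gives

$$\log Z_i\le\frac{d|T_i|}2(\theta z-1)-\frac d2\log\det\big(\theta(zI-H_i)\big)+|T_i|\log(C\lambda d).$$

Since $\lambda d=k^{o(1)}$, Lemma 2(c) yields

$$\log Z_i\le|T_i|\,[d\,\Phi(u)+o(\ell)],\qquad\Phi(u)=\frac12\Big(\theta u+\frac\theta u-1-\log\frac\theta u-\frac{u^2}2\Big).$$

At $u_0=\min(\theta,1/\theta)$, we have $\Phi(u_0)=\alpha'/4+F(\alpha')$.

In Case L, take $u=u_0$. In Case S, take $u=(1-c)u_0$ for an arbitrarily small fixed $c>0$. This increases $d\Phi$ by at most $O(cd(1+\alpha'))=O(c\ell)$. Finally, use $\sum_i|T_i|=N'k$ in (18) and take expectations. ∎

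## APPENDIX D
## PROOF OF PROPOSITION 3

### 1) Occupancy labels

By the chain rule, $K(j+1)-K(j)$ is the expected divergence from $Q$ of the law of sample $j+1$ given the first $j$ samples. Removing one conditioning sample cannot increase this divergence, by convexity. By exchangeability, the increments of $K$ are therefore nondecreasing.

Let $h_+(u)=h(\max(u,1))$, and note that $(uF(u))'=h_+(u)/2$. Proposition 2 gives

$$J=K(N+1)-K(N)\le\frac{K(N')-K(N)}{N'-N}\le\frac{kd}2\,h_+(\alpha')+o(k\ell).$$

In Case L, $h_+(\alpha')=0$. In Case S, $h_+$ is $1$-Lipschitz and $d(\alpha'-\alpha)\le C_\varepsilon\gamma\ell+o(\ell)$. Since $a=\frac d2h_+(\alpha)$, the claim follows.

### 2) Coefficient labels

Let $\pi$ be the prior law of a signal and let $\varphi=\mathcal N(0,I_m)$. Expand the expected divergence of $\mathbb P'(x_0,y_0\mid\mathcal T)$ from $\pi\otimes\varphi$ by the chain rule in two orders. This gives $J+I_1=I_2+I_3$, where

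$$\begin{aligned}
I_1&=\mathbb E'\,\mathrm{KL}\big(\mathbb P'(x_0\mid S_0,y_0,\mathcal T)\,\|\,\pi(\cdot\mid S_0)\big),\\
I_2&=\mathbb E'\,\mathrm{KL}\big(\mathbb P'(x_0\mid\mathcal T)\,\|\,\pi\big),\\
I_3&=\mathbb E'\,\mathrm{KL}\big(\mathbb P'(y_0\mid x_0,\mathcal T)\,\|\,\varphi\big).
\end{aligned}$$

Under $\mathbb P$, the signal $x_0$ is independent of $\mathcal T$. Hence $I_2\le\mathrm{KL}(\mathbb P'\|\mathbb P)=o(1)$.

For $I_3$, use the regression (13) on all $N$ training samples. Given the signals, the conditional mean of $y_0$ has expected squared norm $m(1-\tau^2)$. Therefore

$$I_3=-\frac m2\,\mathbb E'\log\tau^2=\frac m2(1+\zeta)\,\mathbb E'\|\delta\|^2=\frac{kd\alpha}2(1+\zeta).$$

The last step uses (10) and the identity $\mathbb E'\|\delta\|^2=\mathbb E'\|\Delta\|_F^2/N'$, which follows from exchangeability.

For $I_1$, put $z_i=W[i]^Ty_0$ and apply (F5) to

$$f(x)=\sqrt{\alpha d}\sum_{i\in S_0}\langle z_i,x[i]\rangle.$$

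Proposition 1 with $V_i=U_i$ gives

$$\mathbb E'f(x_0)=k(\alpha d+\zeta),\qquad\mathbb E'\sum_{i\in S_0}\|z_i\|^2=k\big((1+\alpha)d+\zeta\big).$$

Lemma 3, with $w=\sqrt\alpha\,z_i$ and $\lambda=1+\alpha$, now yields

$$I_1\ge k\Big[\frac{\alpha d}2-\frac d2h(1+\alpha)-o(\ell)\Big].$$

Thus $J=I_2+I_3-I_1\le k[a+o(\ell)]$. ∎

## APPENDIX E
## PROOF OF THE CONVERSE

*Proof of part (b) of Theorems 1 and 2:* We may fix the internal randomness of the scheme. Passing to a subsequence, assume that either $a=o(\ell)$ or $a\ge c\ell$ for some fixed $c>0$.

If $a=o(\ell)$, set $b=0$ and $A'=[n]$.

If $a\ge c\ell$, then Corollary 2 applies. Indeed, for occupancy labels we must be in Case S, so $d=O(\ell)$ and hence $\liminf\alpha>1$. Set $b=(1-\gamma)^3a$. By (7) and (9),

$$\mathbb E|A|\le k+2ne^{-(1-\gamma)^2a}+o(1)=o(ne^{-b}).$$

Let $A'=A$ when $|A|\le ne^{-b}$, and let $A'=\emptyset$ otherwise. By Markov's inequality, $A'=A$ with probability $1-o(1)$.

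In both cases, $A'$ is a function of $(\mathcal T,y_0)$ and satisfies

$$|A'|\le ne^{-b},\qquad\mathbb E|A'\cap S_0|=k-o(k),\qquad a-b\le3\gamma\ell+o(\ell).$$

Define

$$f_i=\begin{cases}\ell,&i\in\hat S,\\ b,&i\in A'\setminus\hat S,\\ 0,&\text{otherwise.}\end{cases}$$

Then $n^{-1}\sum_ie^{f_i}\le3$. Under $Q$, the set $S_0$ is uniform and independent of $y_0$. So for each fixed $\mathcal T$, Maclaurin's inequality gives

$$\mathbb E_Q\exp\Big(\sum_{i\in S_0}f_i\Big)\le3^k.$$

Apply (F5) conditionally on $\mathcal T$. Since $\mathbb P$ and $\mathbb P'$ are $o(1)$ apart in total variation,

$$k\,[\ell P_d+b(1-P_d)-o(\ell)]\le\mathbb E'\sum_{i\in S_0}f_i\le J+k\log3.$$

Proposition 3 now implies

$$(\ell-b)P_d\le(3+C_\varepsilon)\gamma\ell+o(\ell).$$

By (9), $\ell-b\ge\varepsilon\ell$. Hence $\limsup P_d\le(3+C_\varepsilon)\gamma/\varepsilon$. The scheme does not depend on $\gamma$, and letting $\gamma\to0$ completes the proof. ∎
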